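# Learning State-Action Abstractions from the Evaluation Data: Sharp Limits for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-based methods for off-policy evaluation (OPE) learn which state-action pairs behave alike and then pool their data. The similarity has to be learned from the same scarce data, so it is unclear how much can be gained. We determine the gain when the pairs fall into $K$ unknown bisimulation classes, each with a constant share of the data, under one-step overlap. No class of candidate encoders is given, and transitions may be distributed arbitrarily within classes. Suppose that there are $n$ transitions in all and at least $m$ at each pair. We show that $m=2K-1$ suffices to learn the abstract model at rate $n^{-1/2}$, however many pairs there are, and that $m=2K-2$ does not. If $m$ grows, however slowly, our estimator matches to first order the fitted Q-evaluation estimate that is given the true abstraction. This holds at each pair outside an event of probability at most $e^{-(I_*-o(1))m}$, where $I_*$ comes from a new behavioral divergence. No estimator has a better exponent, even if it is told the abstract model.

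## 1 Introduction

OPE predicts the return of a policy from logged transitions. Logs are often large but thin: they contain many transitions, $n$, but only a few, $m$, at each state-action pair. Tabular fitted Q-evaluation (FQE) can then have error of order $m^{-1/2}$ no matter how large $n$ is.

Pavse and Hanna (2023b) asked whether explicit representation learning can make OPE more data-efficient. Their method, ROPE, learns a behavioral similarity from the dataset and runs FQE on the resulting representation. They attribute its empirical gains to the sharing of samples among similar pairs. Their theory bounds the bias of aggregation when the exact similarity is given.

The statistical question remains open, and there is reason for doubt. The groups must be inferred from the same few transitions that made FQE inaccurate. When $m$ is bounded, a constant fraction of the pairs can be misgrouped. These errors spread because similarity is recursive, and they can leave a bias that does not shrink with $n$.

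We answer the question for MDPs with $K$ unknown behavioral classes. We introduce **S**igned **PA**rtition **RE**finement (SPARE), whose mean absolute error satisfies

$$
\mathrm{MAE}[\hat\rho]\le \mathrm{MAE}[\text{FQE given the true classes}]+\frac{C}{m^{1/6}\sqrt n}+e^{-(I_*-o(1))m}.
$$

The first term is $O(n^{-1/2})$. The last accounts for the event that a start pair is assigned to a class of the wrong value. For a single start pair, then, **the total sample size controls the accuracy, and the count per pair only has to control the confidence**. We prove that the exponent $I_*$ is optimal. We also prove that exactly $2K-1$ transitions per pair are needed to learn the abstract model.

The main idea is to learn the abstract model without committing to any grouping. SPARE runs partition refinement on a random *signed* measure over groupings, whose expectation is exactly the point mass on the true grouping.

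## 2 Background

### 2.1 Notation and Problem Setup

We consider an MDP with a finite set $\mathcal X$ of state-action pairs, a finite reward set $\mathcal R\subset[0,1]$, discount $\gamma<1$, and evaluation policy $\pi_e$. Let $M_x(r,y)$ be the probability that pair $x$ yields reward $r$ and is followed under $\pi_e$ by pair $y$. Put $P(x,y)=\sum_rM_x(r,y)$. The action-values and the policy value are

$$
q(x)=\sum_{r,y}M_x(r,y)\,(r+\gamma q(y)),\qquad \rho=\sum_xd_0(x)q(x),
$$

where the initial distribution $d_0$ on $\mathcal X$ is known.

A *latent model* is a family $L=(L_u)_{u\in[K]}$ of distributions on $\mathcal R\times[K]$. Its values $q_u$ are defined by the same equation. A partition $\Pi$ of $[K]$ is *stable* if $u\mapsto L_u(r,B')$ is constant on $B$ for all $B,B'\in\Pi$ and $r\in\mathcal R$. The model is *minimal* if only the partition into singletons is stable.

We call $M$ a *lift* of $L$, with encoder $z:\mathcal X\to[K]$, if

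$$
M_x\big(r,z^{-1}(v)\big)=L_{z(x)}(r,v)\quad\text{for all }x,r,v.
$$

Then $q(x)=q_{z(x)}$. Every $M$ is a lift of a minimal model, its $\pi_e$-bisimulation quotient, and $L$ is minimal from now on. We assume nothing about how $M_x$ spreads its mass within a class. Self-loops, cycles and shared successors are all allowed.

### 2.2 Off-Policy Evaluation

The dataset has $N(x)$ transitions from each pair $x$. After a next action is sampled from $\pi_e$, they are independent draws from $M_x$, and they are independent across pairs. The counts are fixed; for i.i.d. transitions, condition on them. Put $n=\sum_xN(x)$ and $\mu=N/n$.

For fixed $\alpha>0$ and $A\ge1$, let $\mathcal C(L,m)$ be the set of instances in which $M$ is a lift of $L$ and:

- **(A1)** $N(x)\ge m$ for all $x$;
- **(A2)** $p_u:=\mu(z^{-1}(u))\ge\alpha$ for all $u$;
- **(A3)** $\mu P\le A\mu$.

Condition (A2) ensures that each class has data to pool. Condition (A3) holds, for example, when $\mu$ is stationary for a behavior policy with $\pi_e\le A\pi_b$. These conditions do not bound concentrability. A single start pair with $m$ transitions has occupancy ratio at least $(1-\gamma)n/m$.

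The setting also covers i.i.d. data with continuous observations, passed through any finite encoder that refines the bisimulation classes. Given their counts, its codes form a lift of $L$.

Our estimator is given $m$ and an upper bound $\bar K\ge K$. It is not given $L$, $z$, $\alpha$, $A$ or a behavior policy. We write $\mathrm{MAE}[\hat\rho]=\mathbb E|\hat\rho-\rho|$. Constants $C$ depend only on $L,\bar K,\mathcal R,\alpha,A,\gamma$, and never on $|\mathcal X|$, $m$, $n$ or the lift.

### 2.3 Fitted Q-Evaluation

With one-hot features, FQE (Le et al., 2019) converges to the values of the empirical model. Our benchmark is FQE with the true encoder. Let $L^{\rm or}_u$ be the empirical law of $(r,z(y))$ over all transitions from class $u$, and let $q^{\rm or}$ and $\rho^{\rm or}$ be the resulting estimates. This oracle is the maximum likelihood estimator for $K$ multinomials, and its error is $O(n^{-1/2})$.

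### 2.4 Related Work

**Representation learning for OPE.** Pavse and Hanna (2023a) and Hao et al. (2024) prove variance reductions for a given abstraction. Chang et al. (2022) learn Bellman complete features from a given function class. Pavse et al. (2025) prove stability for representations that exactly fit a kernel version of ROPE. We account for the cost of learning the abstraction and use no function class.

**Learning behavioral classes.** Bisimulation and partition refinement are classical (Larsen and Skou, 1991; Givan et al., 2003). Zhang and Wang (2020) recover lumpable partitions under spectral conditions. The closest statistical results are for block Markov chains and block MDPs (Sanders et al., 2020; Jedra et al., 2023), where all members of a class share one next-state distribution. Their guarantees for accurate clustering require the number of visits per state to diverge, and they estimate the latent model from the fitted clusters. We allow every lift and bounded counts.

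**Mixtures.** That $2K-1$ draws identify a mixture of $K$ coins is classical (Teicher, 1963; see Vandermeulen and Scott, 2019, for grouped samples). Theorem 3 below uses that example, and we use the standard moment method (Lindsay, 1989). What is new is that $2K-1$ draws still suffice when each outcome is itself the hidden class of another pair in an arbitrary graph. Signed weights are also used to cancel noise in quantum circuits (Temme et al., 2017). Our variance reduction uses the majority gate of von Neumann (1956).

## 3 SPARE: Signed Partition Refinement for Off-Policy Evaluation

We first define the notion of similarity that governs the problem. It measures how unlikely the data must be for two classes to look bisimilar. All proofs are in Appendix B.

**Definition 1 (confusion divergence).** For $u\ne v$, let

$$
I(u,v)=\min_{W,Q}\ \max\Big\{\sum_{(a,b)\in W}\mathrm{KL}(Q^1_{ab}\|L_a),\ \sum_{(a,b)\in W}\mathrm{KL}(Q^2_{ab}\|L_b)\Big\}.
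$$

Here $W$ is a set of ordered pairs of distinct classes that contains $(u,v)$. Each $Q_{ab}$ is a distribution on triples $(r,a',b')$ with $a'=b'$ or $(a',b')\in W$. Its marginals on $(r,a')$ and $(r,b')$ are $Q^1_{ab}$ and $Q^2_{ab}$. Put $I(u,u)=0$ and, with $\min\emptyset=\infty$,

$$
I_{\min}=\min_{u\ne v}I(u,v),\qquad I_*=\min_{q_u\ne q_v}I(u,v).
$$

**Proposition 1.**

1. $I_{\min}>0$.
2. $|q_u-q_v|\le\sqrt{2I(u,v)}/(1-\gamma)^2$.
3. If every class yields one common reward with probability at least $1-\epsilon$, then $I(u,v)\le K^2\log\frac1{1-\epsilon}$.

Like the ROPE distance, $I$ bounds differences in value. Unlike that distance, it depends on neither $\gamma$ nor the numerical spacing of the rewards. This bears on the collapse under low reward diversity reported by Pavse and Hanna (2023b). In our setting, closely spaced rewards do not make the classes harder to learn. Rare rewards do, for every method, by part 3 and Theorem 4.

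The divergence is not a comparison of two rows of $L$. Suppose that $u$ and $v$ pay reward 1, stay put with probabilities $a\neq b$ in $(0,1)$, and otherwise enter a sink with reward 0. Pairing either class with the sink has infinite cost. So $I(u,v)$ is the Chernoff information between $\mathrm{Ber}(a)$ and $\mathrm{Ber}(b)$, which vanishes as $b\to a$. The Chernoff information between the rows $L_u$ and $L_v$ stays at least $\log\frac1{1-a}$.

### 3.1 Learning the Latent Model

Put $s=2\bar K-1$. A *packet* at $x$ is a list of $s$ transitions from $x$, in slots $1,\dots,s$. For now, fix one packet at every pair.

The *view* of $x$ is the rooted directed graph formed by the packets of all pairs reachable from $x$ in at most $\bar K-1$ steps. It keeps rewards and slot numbers and forgets the names of the pairs. The number of possible views depends only on $\bar K$ and $|\mathcal R|$.

**Signed refinement.** We maintain a partition $\Pi$ of $[K]$ and a signed measure $\Lambda$ on labelings $\zeta:\mathcal X\to\Pi$. Initially $\Pi$ has one block and $\Lambda$ is the point mass on the only labeling.

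Suppose that $\Pi$ has $k$ blocks. Given a triple $(B,r,B')$ with $B,B'\in\Pi$, let $t_1<\dots<t_j$ be the values of $f(u)=L_u(r,B')$ on $B$. We call them the *atoms*. Define

$$
Y_{x,d}(\zeta)=\prod_{e=k}^{k+d-1}\mathbf 1\{\text{slot $e$ at $x$ has reward $r$ and a successor $y$ with }\zeta(y)=B'\},
$$

with $Y_{x,0}=1$.

If $j\ge2$, we may *split* $B$ into the level sets $B_1,\dots,B_j$ of $f$. Let $\sum_{d<j}\ell_{id}t^d$ be the Lagrange polynomial that equals 1 at $t_i$ and 0 at the other atoms. If $\zeta(x)\ne B$, let $w_x(\cdot\mid\zeta)$ be the point mass on $\zeta(x)$. Otherwise, let it be supported on the new blocks, with

$$
w_x(B_i\mid\zeta)=\sum_{d<j}\ell_{id}\,Y_{x,d}(\zeta).
$$

The split replaces $\Lambda$ by

$$
\Lambda'(\zeta')=\sum_\zeta\Lambda(\zeta)\prod_{x\in\mathcal X}w_x(\zeta'(x)\mid\zeta).\tag{1}
$$

**Lemma 1.** After any sequence of splits that produces $k$ blocks, $\Lambda$ depends only on slots $1,\dots,k-1$, and $\mathbb E\Lambda$ is the point mass on the true labeling. For every triple and every $d\le2(\bar K-k)+1$, the statistic

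$$
S_d(x)=\sum_\zeta\Lambda(\zeta)\,\mathbf 1\{\zeta(x)=B\}\,Y_{x,d}(\zeta)
$$

is a function of the view of $x$ and the atoms of the earlier splits. Moreover,

$$
\beta_d:=\sum_x\mu(x)\,\mathbb ES_d(x)=\sum_{u\in B}p_uf(u)^d.\tag{2}
$$

A block contains at most $J=\bar K-k+1$ classes. Equation (2) supplies the moments $\beta_0,\dots,\beta_{2J-1}$, which determine its atoms. The construction can therefore be run without knowing $L$, with the blocks treated as formal names.

**Dividing the data.** Put $\kappa=m^{-1/3}/(28s)$. A *part* consists of $G(x)\ge\kappa N(x)$ disjoint packets at each pair $x$.

- If $m<28s$, form one part, with $G(x)=\lfloor N(x)/s\rfloor$.
- Otherwise, form seven disjoint parts, with $G(x)=\lceil\kappa N(x)\rceil$. The remaining *main sample* keeps a fraction at least $\max\{1/2,\,1-Cm^{-1/3}\}$ of the transitions at each pair.

To evaluate a function of the view on a part, average it over independent uniform choices of one packet at each pair.

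**Step 1: pilot estimate.** Use the first part, and put $\tau=n^{-1/12}$. Scan the triples in a fixed order. For each, compute $\hat\beta_d=\sum_x\mu(x)S_d(x)$ using the atoms estimated so far. Find the largest $j\le J$ with $\det(\hat\beta_{a+b})_{0\le a,b<j}>\tau$. If $j\ge2$, estimate the atoms by Prony's method (Appendix A), split, and restart the scan.

When no triple splits, set $\tilde L_B(r,B')=\hat\beta_1/\hat\beta_0$ and replace entries below $\tau$ by zero. If $m<28s$, let $\hat L$ be $\tilde L$ with each row projected onto the simplex, and skip Step 2.

**Step 2: efficient estimate.** Fix the pilot's splits and atoms. On each of the other six parts, compute the *soft label* $a^i_u(x)$, the averaged value of $\Lambda\{\zeta:\zeta(x)=u\}$. With $\mathrm{maj}(a,b,c)=ab+bc+ca-2abc$, put

$$
\psi_u=\mathrm{maj}(a_u^1,a_u^2,a_u^3),\qquad\psi'_u=\mathrm{maj}(a_u^4,a_u^5,a_u^6),
$$

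$$
\hat H_u(r,v)=\frac1n\sum_{(x_i,r_i,y_i)\in\text{main sample}}\psi_u(x_i)\,\mathbf 1\{r_i=r\}\,\psi'_v(y_i).
$$

Obtain $\hat L_u$ by dividing $\hat H_u$ by its total and projecting onto the simplex. If any operation is undefined, return an arbitrary latent model.

### 3.2 Learning the Encoder

To label a pair $x$, use the graph formed by the first $m$ transitions of every pair. Let $V_x$ be the set of pairs reachable from $x$ in fewer than $K^2$ steps. For a labeling $\zeta$ of $V_x$ and its successors by $[K]$, let $Q_y^\zeta$ be the empirical law of $(r,\zeta(y'))$ over the $m$ transitions $(r,y')$ from $y$. Define

$$
F_x(\zeta)=\max_{U\subseteq V_x,\ |U|\le K^2}\ \sum_{y\in U}\mathrm{KL}\big(Q^\zeta_y\,\|\,L_{\zeta(y)}\big).
$$

Only the $K^2$ worst violations count, so small fluctuations across the neighborhood do not add up.

**Lemma 2.** Any two labelings satisfy $I(\zeta(x),\zeta'(x))\le\max\{F_x(\zeta),F_x(\zeta')\}$. With $c=K^4+|\mathcal R|K^3$, the true encoder satisfies

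$$
\mathbb P(F_x(z)\ge t)\le(m+1)^ce^{-mt}\quad\text{for all }t.
$$

**Step 3: decoding.** Minimize $F_x$ with $\tilde L$ in place of $L$, and let $\hat z(x)$ be the label that the minimizer gives to $x$. Let $\hat q(x)$ be the value of that class in $\hat L$. Output $\hat\rho=\sum_xd_0(x)\hat q(x)$.

### 3.3 Model, Action-Value and Policy Value Bounds

Write $\|L-L'\|=\max_u\|L_u-L'_u\|_1$ under the best relabeling of the classes. Set it to 2 if the numbers of classes differ.

**Theorem 1.** There is a constant $C$ such that, for $m\ge2\bar K-1$ and every instance in $\mathcal C(L,m)$ with $n\ge Cm^6$,

$$
\mathbb E\|\hat L-L^{\rm or}\|\le Cm^{-1/6}n^{-1/2}.
$$

In particular, $\mathbb E\|\hat L-L\|=O(n^{-1/2})$ already at $m=2\bar K-1$.

**Theorem 2.** Under the same conditions, for each pair $x$ there is an event $\mathcal E_x$ with

$$
\mathbb P(\mathcal E_x)\le2(m+1)^ce^{-mI_*},\qquad
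\mathbb E\big[\,|\hat q(x)-q^{\rm or}(x)|\,\mathbf 1_{\mathcal E_x^c}\big]\le Cm^{-1/6}n^{-1/2}.
$$

Consequently, for every $d_0$,

$$
\mathrm{MAE}[\hat\rho]\le\mathrm{MAE}[\rho^{\rm or}]+\frac{C}{m^{1/6}\sqrt n}+\frac{2(m+1)^c}{1-\gamma}e^{-mI_*}.
$$

## 4 Lower Bounds

The threshold in Theorem 1 and the exponent in Theorem 2 are both sharp.

**Theorem 3.** Let $K\ge2$, $\mathcal R=\{0,1\}$ and $\alpha\le2^{1-2K}$. There are minimal models $L^0,L^1$ with $K$ classes and disjoint sets of values such that, as $n\to\infty$, every test between $\mathcal C(L^0,2K-2)$ and $\mathcal C(L^1,2K-2)$ has worst-case error probability at least $1/2-o(1)$.

**Theorem 4.** Let $\alpha<1/K$, $A\ge K^2$ and $u\ne v$. For every $m$ and arbitrarily large $n$, the set $\mathcal C(L,m)$ contains two instances with the same pairs, the same counts and the same single start pair. The start pair has class $u$ in one instance and class $v$ in the other. Every test between them has average error probability at least

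$$
\tfrac14\exp\big(-mI(u,v)-C\sqrt m\big).
$$

**Corollary 1.** Let $\alpha<1/K$ and $A\ge K^2$. The following hold in the worst case over $\mathcal C(L,m)$, whether or not the estimator is told $L$.

1. Suppose that $I_*<\infty$, and fix $\epsilon>0$ below half the smallest nonzero gap between class values. The limit superior, as $n\to\infty$, of the best achievable $\mathbb P(|\hat\rho-\rho|>\epsilon)$ is $e^{-(I_*+o(1))m}$ as $m\to\infty$.
2. Suppose that $I_{\min}<\infty$ and $m=\lceil b\log|\mathcal X|\rceil$ with $b>0$ fixed and $|\mathcal X|\to\infty$. The whole partition can be recovered with probability tending to 1 if $b>1/I_{\min}$. If $b<1/I_{\min}$, the probability of recovering it tends to 0.

Recovering the abstraction thus takes order $\log|\mathcal X|$ transitions per pair. Obtaining its benefit for OPE at confidence $1-\delta$ takes only $(1+o(1))\log(1/\delta)/I_*$, once $n$ is large enough.

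## 5 Limitations and Future Work

Our results are information-theoretic, and we report no experiments. SPARE enumerates local labelings and is not practical as stated. The constant $C$ depends on the separation of the atoms and can be very large. The probability bound in Theorem 2 is informative only when $mI_*$ exceeds $c\log(m+1)$.

We assume exact bisimulation, finitely many rewards, independent transitions, and a minimum count at every pair. Approximate classes, trajectory data and unvisited pairs are left open.

## 6 Conclusion

An abstraction learned from the evaluation data alone can improve the error of OPE from $m^{-1/2}$ to $n^{-1/2}$ with high probability. The abstract model is learnable from $2K-1$ transitions per pair and, in general, from no fewer. As $m$ grows, the only first-order cost of not knowing the abstraction is a failure probability whose exact exponent is $I_*$.

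## Appendix A: Theoretical Background

**Prony's method.** Let $\beta_d=\sum_{i=1}^jp_it_i^d$, with positive weights and distinct atoms. By Cauchy–Binet, the Hankel determinant $\det(\beta_{a+b})_{0\le a,b<j'}$ is a sum over the $j'$-subsets of atoms. Each term is the product of their weights times their squared Vandermonde determinant. The Hankel determinant is therefore positive for $j'\le j$ and zero for $j'>j$.

The coefficients of $\prod_i(t-t_i)=t^j+\sum_{a<j}g_at^a$ solve the nonsingular system $\sum_ag_a\beta_{a+b}=-\beta_{j+b}$, $0\le b<j$. The roots are simple, so the atoms are smooth functions of $(\beta_0,\dots,\beta_{2j-1})$ in a neighborhood of the true moments.

**Types.** The empirical law of $m$ independent draws from a distribution $p$ on $D$ letters takes at most $(m+1)^D$ values. It equals $Q$ with probability at most $e^{-m\mathrm{KL}(Q\|p)}$ (Cover and Thomas, 2006, §11.1). Hence

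$$
\mathbb E\,e^{m\mathrm{KL}(Q\|p)}\le(m+1)^D.\tag{3}
$$

## Appendix B: Theoretical Results

### B.1 Proof of Proposition 1

The minimum in Definition 1 is attained, because there are finitely many sets $W$ and KL is lower semicontinuous on the simplex.

1. Suppose that $I(u,v)=0$ with $u\neq v$. Then each $Q_{ab}$ has marginals $L_a$ and $L_b$. Let $\Pi$ be the partition generated by $W$. Under $Q_{ab}$, the labels $a'$ and $b'$ lie in the same block. So $L_a(r,B')=L_b(r,B')$ for every $(a,b)\in W$ and $B'\in\Pi$. Thus $\Pi$ is stable and joins $u$ to $v$, contradicting minimality.

2. Take optimal $W,Q$, and let $\Delta=\max_{(a,b)\in W}|q_a-q_b|$. By Pinsker's inequality, each marginal of $Q_{ab}$ is within total variation $\sqrt{I(u,v)/2}$ of the corresponding row of $L$. The targets $r+\gamma q$ lie in $[0,1/(1-\gamma)]$. Hence $\Delta\le\sqrt{2I(u,v)}/(1-\gamma)+\gamma\Delta$.

3. Let $W$ contain all ordered pairs of distinct classes. Let $Q_{ab}$ output the common reward and draw $a',b'$ independently from $L_a,L_b$ conditioned on it. Each KL term is at most $\log\frac1{1-\epsilon}$. ∎

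### B.2 Proof of Lemma 1

*Slots.* A split into $j$ pieces reads slots $k,\dots,k+j-2$ and leaves $k+j-1$ blocks. This proves the first claim by induction. The statistic $S_d$ reads no slot beyond $k+d-1\le2\bar K-k\le s$.

*Expectation.* Let $z_\Pi$ be the true labeling, and assume that $\mathbb E\Lambda=\delta_{z_\Pi}$. For **fixed** $\zeta$ and $\zeta'$, the factor $w_x(\zeta'(x)\mid\zeta)$ depends only on unused slots of the packet at $x$. These factors are independent of each other and of $\Lambda$, whatever cycles or shared successors the graph has. So (1) gives

$$
\mathbb E\Lambda'(\zeta')=\prod_x\mathbb E\,w_x(\zeta'(x)\mid z_\Pi).
$$

Since $M$ is a lift, $\mathbb EY_{x,d}(z_\Pi)=f(z(x))^d$. For $z(x)\in B$, it follows that

$$
\mathbb E\,w_x(B_i\mid z_\Pi)=\sum_d\ell_{id}f(z(x))^d=\mathbf 1\{z(x)\in B_i\}.
$$

Thus $\mathbb E\Lambda'$ is the point mass on the refined true labeling. The same independence gives $\mathbb ES_d(x)=\mathbf 1\{z(x)\in B\}f(z(x))^d$, which proves (2).

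*Locality.* The Lagrange polynomials sum to the constant 1, so $w_x(\cdot\mid\zeta)$ has total mass 1 for every dataset. The marginal of $\Lambda'$ on a set $U$ therefore involves only the factors with $x\in U$. It is determined by the packets on $U$ and the marginal of $\Lambda$ on $U$ and its successors.

By induction, after $i$ splits the marginal on $U$ depends only on packets fewer than $i$ steps from $U$. Take $U$ to consist of $x$ and its successors, and use $i\le\bar K-1$. The names of the pairs play no role, so $S_d(x)$ is a function of the view and the earlier atoms. ∎

### B.3 Fluctuations of Functions of the View

**Lemma 3.** Let $g$ be a function of the view with $|g|\le1$, and let $\bar g(x)$ be its average on a part. Then $|\mathrm{Cov}(\bar g(x),\bar g(y))|\le\Gamma(x,y)$, where

$$
\max_{x,y}\Gamma(x,y)\le\frac C{\kappa m},\qquad\sum_{x,y}\mu(x)\mu(y)\Gamma(x,y)\le\frac C{\kappa n}.
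$$

*Proof.* For a configuration $\omega$ with one packet at each pair, let $U_x(\omega)$ be the set of pairs whose packets form the view of $x$. Put $h(x,w)=\mathbb P(w\in U_x)$. A shortest path uses packets of distinct pairs, so a union bound over paths gives

$$
h(x,w)\le\sum_{i<\bar K}s^iP^i(x,w).
$$

Hence $\sum_wh(x,w)\le C$. By (A3), also $\sum_x\mu(x)h(x,w)\le C\mu(w)$. Since $h\le1$ and $G(w)\ge\kappa n\mu(w)\ge\kappa m$, both bounds hold for

$$
\Gamma(x,y)=2\sum_w\frac{h(x,w)h(y,w)}{G(w)}.
$$

We have $\mathbb E[\bar g(x)\bar g(y)]=\mathbb E[g(x;\omega)g(y;\omega')]$, where $\omega$ and $\omega'$ are two independent selections of packets from the same part. Independently at each $w$, they select the same packet with probability $1/G(w)$, and independent packets otherwise.

Let $Z$ be the set of $w\in U_x(\omega)$ at which they select the same packet. Condition on $U_x(\omega)$, on the packets of $\omega$ there, and on $Z$. The event $\{U_x(\omega)=U\}$ depends only on the packets on $U$. So the packets of $\omega'$ outside $Z$ remain independent, with their original laws.

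Redraw the packets of $\omega'$ on $Z$ to obtain $\omega''$. Then $\omega''$ is independent of everything conditioned on, and $\mathbb E[g(x;\omega)g(y;\omega'')]$ is the product of the means. Finally, $g(y;\omega')=g(y;\omega'')$ unless $U_y(\omega'')$ meets $Z$. That event has probability at most $\Gamma(x,y)/2$. ∎

### B.4 Proof of Theorem 1

**The pilot.** Let $\hat\nu$ be the $\mu$-weighted distribution of views in the first part. Put $\nu=\mathbb E\hat\nu$, $\eta=\|\hat\nu-\nu\|_1$ and $\mathcal G=\{\eta\le n^{-1/6}\}$. There are boundedly many views, and $n^{-1/6}\le1/m$. Lemma 3 and Markov's inequality therefore give

$$
\mathbb E\eta^2\le\frac{Cm^{1/3}}n,\qquad\mathbb P(\mathcal G^c)\le Cm^{1/3}n^{-2/3}\le Cm^{-2/3}n^{-1/2}.\tag{4}
$$

Compare Step 1 with the exact run that uses $\nu$. By Lemma 1 and Appendix A, the splits and atoms of the exact run depend only on $L$. By minimality, it ends at the partition into singletons, where $\beta_1/\beta_0=L_u(r,v)$.

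We claim that on $\mathcal G$, for $n\ge C$, the two runs make the same splits and their atoms differ by at most $C\eta$. Suppose that this holds so far. Each $S_d$ is a smooth function of the earlier atoms near their true, distinct values. There are finitely many views, so $|\hat\beta_d-\beta_d|\le C\eta$.

By (A2) and Appendix A, each exact Hankel determinant is either zero or at least $1/C$. For large $n$ we have $C\eta<\tau<1/(2C)$, so the threshold selects the correct $j$. The weights range over a compact set of positive vectors, so Prony's map is uniformly Lipschitz near the exact moments. The new atoms are therefore within $C\eta$. There are at most $K-1$ splits, which proves the claim.

On $\mathcal G$, we can thus identify the estimated classes with $[K]$. The final threshold removes exactly the zero entries of $L$. Hence

$$
\|\tilde L-L\|\le C\eta,\qquad \operatorname{supp}\tilde L=\operatorname{supp}L,\qquad|\log(\tilde L/L)|\le Cn^{-1/6}\ \text{ on the support}.\tag{5}
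$$

If $m<28s$, the theorem follows from (4), (5) and $\mathbb E\|L^{\rm or}-L\|^2\le C/n$. Assume from now on that $m\ge28s$.

**The soft labels.** Condition on a first part for which $\mathcal G$ holds, and fix $u$. The six fields $a_u^i$ are i.i.d. and bounded by $C$. With exact atoms they would be unbiased for $\mathbf 1\{z(x)=u\}$, by Lemma 1. Their mean $\theta_x$ is therefore within $C\eta$ of this indicator. By Lemma 3, their covariance satisfies $|\sigma_{xy}|\le C\Gamma(x,y)$.

Let $e_u(x)=\psi_u(x)-\mathbf 1\{z(x)=u\}$. We have $\mathbb E\psi_u(x)=3\theta_x^2-2\theta_x^3$. This polynomial fixes 0 and 1 and has zero derivative at both, so $|\mathbb Ee_u(x)|\le C\eta^2$.

Next, expand

$$
\begin{aligned}
\mathrm{maj}(\theta+\xi_1,\theta+\xi_2,\theta+\xi_3)={}&3\theta^2-2\theta^3+2\theta(1-\theta)\sum_i\xi_i\\
&+(1-2\theta)\sum_{i<j}\xi_i\xi_j-2\xi_1\xi_2\xi_3.
\end{aligned}
$$

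Distinct monomials in the three centered fields are uncorrelated, even when evaluated at different pairs. Hence

$$
\begin{aligned}
\mathrm{Cov}(\psi_u(x),\psi_u(y))={}&12\,\theta_x(1-\theta_x)\theta_y(1-\theta_y)\sigma_{xy}\\
&+3(1-2\theta_x)(1-2\theta_y)\sigma_{xy}^2+4\sigma_{xy}^3.
\end{aligned}
$$

In absolute value, this is at most $C\big(\eta^2+\frac1{\kappa m}\big)\Gamma(x,y)\le Cm^{-2/3}\Gamma(x,y)$. For any fixed weights with $|\lambda(x)|\le C\mu(x)$, Lemma 3 now gives

$$
\max_x\mathbb Ee_u(x)^2\le Cm^{-1/3},\qquad
\mathbb E\Big(\sum_x\lambda(x)e_u(x)\Big)^2\le\frac{Cm^{-1/3}}n+C\eta^4.\tag{6}
$$

The same bounds hold for the errors $e'_v$ of $\psi'_v$.

**The main sample.** Define $H$ like $\hat H$, with the true class indicators in place of $\psi$ and $\psi'$. Then

$$
(\hat H-H)_u(r,v)=\frac1n\sum_i\mathbf 1\{r_i=r\}\Big(e_u(x_i)\psi'_v(y_i)+\mathbf 1\{z(x_i)=u\}e'_v(y_i)\Big).
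$$

Given $\psi$ and $\psi'$, the summands are independent. By the first bound in (6), the expected conditional variance is at most $Cm^{-1/3}/n$.

The conditional mean has the form $\sum_x\lambda(x)e_u(x)+\sum_y\lambda'(y)e'_v(y)$. The weights $\lambda$ depend only on $\psi'$, so they are independent of $e_u$, and $|\lambda|\le C\mu$. The weights $\lambda'$ are deterministic, and $0\le\lambda'\le\mu P\le A\mu$. The second bound in (6) thus applies to both sums. Averaging over the first part and using $\mathbb E[\eta^4\mathbf 1_{\mathcal G}]\le m^{-2}\mathbb E\eta^2$, we obtain

$$
\mathbb E\big[\|\hat H-H\|^2\mathbf 1_{\mathcal G}\big]\le Cm^{-1/3}/n.
$$

Let $L^\circ_u$ be $H_u$ divided by its total, which is at least $\alpha/2$. Then $\|\hat L-L^\circ\|\le C\|\hat H-H\|$. Indeed, normalization and projection are Lipschitz when $\|\hat H-H\|\le\alpha/4$, and otherwise the left side is at most 2.

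Finally, $L^\circ_u$ and $L^{\rm or}_u$ are the empirical laws of nested i.i.d. samples from $L_u$, of sizes $n^\circ_u\le n_u$. Therefore

$$
\mathbb E\|L^\circ_u-L^{\rm or}_u\|_1^2\le C\Big(\frac1{n_u^\circ}-\frac1{n_u}\Big)\le\frac{Cm^{-1/3}}n.
$$

With the classes identified as in (5), these bounds give

$$
\mathbb E\big[\|\hat L-L^{\rm or}\|\,\mathbf 1_{\mathcal G}\big]\le Cm^{-1/6}n^{-1/2}.\tag{7}
$$

Together with (4), this proves the theorem. ∎

### B.5 Proof of Lemma 2

Suppose that $\zeta(x)\ne\zeta'(x)$. Let $W_i$ be the set of label pairs $(\zeta(y),\zeta'(y))$ with distinct entries that occur within $i$ steps of $x$. These sets increase, $|W_0|=1$, and $|W_i|\le K(K-1)$. So $W_i=W_{i+1}=:W$ for some $i<K^2$.

For each $(a,b)\in W$, choose a pair $y_{ab}$ within $i$ steps of $x$ that has these labels. The chosen pairs are distinct and lie in $V_x$. Let $Q_{ab}$ be the empirical law of $(r,\zeta(y'),\zeta'(y'))$ over the transitions from $y_{ab}$. Since $W_{i+1}=W$, these distributions are feasible in Definition 1. The two sums there are at most $F_x(\zeta)$ and $F_x(\zeta')$, respectively. This proves the first claim.

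For the second claim, reveal $V_x$ in breadth-first order $y_1,y_2,\dots$. Let $D_i=\mathrm{KL}(Q^z_{y_i}\|L_{z(y_i)})$, with $D_i=0$ after the search ends. The pair $y_i$ is determined by the past, and its own transitions are fresh. Since $M$ is a lift, (3) gives

$$
\mathbb E[e^{mD_i}\mid\text{past}]\le(m+1)^{|\mathcal R|K}.
$$

For a fixed set of at most $K^2$ indices, Markov's inequality yields $\mathbb P(\sum D_i\ge t)\le(m+1)^{|\mathcal R|K^3}e^{-mt}$. Since $|V_x|<(m+1)^{K^2}$, there are at most $(m+1)^{K^4}$ such sets. A union bound finishes the proof. ∎

### B.6 Proof of Theorem 2

On $\mathcal G$, (5) shows that replacing $L$ by $\tilde L$ changes each finite value of $F_x$ by at most $Cn^{-1/6}$ and preserves infinite values. For $n\ge Cm^6$, the minimizer $\hat\zeta$ in Step 3 therefore satisfies $F_x(\hat\zeta)\le F_x(z)+(\log2)/m$. By Lemma 2,

$$
I(z(x),\hat z(x))\le F_x(z)+\frac{\log2}m\quad\text{on }\mathcal G.\tag{8}
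$$

This implication is deterministic, so it does not matter that Step 3 reuses data.

Let $\mathcal E_x=\{F_x(z)\ge I_*-(\log2)/m\}$. Lemma 2 gives the stated bound on its probability. On $\mathcal G\setminus\mathcal E_x$, (8) forces $q_{\hat z(x)}=q_{z(x)}$. Values are $(1-\gamma)^{-2}$-Lipschitz in the latent model, so on this event

$$
|\hat q(x)-q^{\rm or}(x)|\le C\|\hat L-L^{\rm or}\|+C\,\mathbf 1\{\hat z(x)\ne z(x)\}\,\|L^{\rm or}-L\|.
$$

The first term is controlled by (7), which also holds for $m<28s$ by (4) and (5). For the second term, (8), Lemma 2 and $I_{\min}>0$ give

$$
\mathbb P(\mathcal G,\ \hat z(x)\ne z(x))\le2(m+1)^ce^{-mI_{\min}}\le Cm^{-1/3}.
$$

By Cauchy–Schwarz, its contribution is at most $Cm^{-1/6}n^{-1/2}$. The event $\mathcal G^c$ contributes at most $\mathbb P(\mathcal G^c)/(1-\gamma)$, which (4) controls.

On $\mathcal E_x$ the difference is at most $1/(1-\gamma)$. Averaging over $d_0$ gives the MAE bound. ∎

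### B.7 Proof of Theorem 3

For $j=0,\dots,2K-1$, put $t_j=\frac{j+1}{2K+1}$ and $p_j=2^{2-2K}\binom{2K-1}j$. Let class $j$ be absorbing, with $\mathrm{Ber}(t_j)$ rewards. Let $L^0$ consist of the even classes and $L^1$ of the odd classes. Both models are minimal, and their sets of values are disjoint.

Let every pair loop to itself and have $2K-2$ transitions. Then (A3) holds with $A=1$. Draw the classes of the pairs independently, with probabilities $p_j$ over the even indices or over the odd indices. Condition (A2) holds with probability tending to 1.

The probability of any reward sequence at a pair is a polynomial $g(j)$ of degree at most $2K-2$. Since $\sum_j(-1)^j\binom{2K-1}jg(j)=0$, the data have the same law under the two priors. ∎

### B.8 Proof of Theorem 4

We may assume that $I(u,v)<\infty$. Take optimal $W,Q$ in Definition 1. Every pair will have $m$ transitions. Any family $(M_x)$ defines an MDP with one action, so it suffices to specify the rows.

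Both instances contain the same *pool* of $T$ pairs per class, with $M_x(r,y)=L_{z(x)}(r,z(y))/T$ within the pool. Fix a pool pair $g_{aa}$ in each class $a$. Add a *gadget* consisting of one new pair $g_{ab}$ for each $(a,b)\in W$. The start pair is $g_{uv}$.

- In instance 1, $g_{ab}$ has class $a$. It draws $(r,a')\sim L_a$, then $b'\sim Q_{ab}(\cdot\mid r,a')$, and moves to $g_{a'b'}$. If the conditional law is undefined, it takes $b'=a'$.
- In instance 2, $g_{ab}$ has class $b$, and the roles of the two coordinates are exchanged.

Both instances are lifts of $L$. Each column of $P$ sums to at most $K+K(K-1)=K^2$, so (A3) holds. Condition (A2) holds for large $T$.

Let $\mathbb P_1$ and $\mathbb P_2$ be the two laws of the data. Let $\mathbb Q$ be the law under which each gadget pair draws $(r,a',b')$ from $Q_{ab}$ and the pool is unchanged. By construction, the likelihood ratio of $\mathbb Q$ to $\mathbb P_1$ for one gadget transition is $Q^1_{ab}(r,a')/L_a(r,a')$, and similarly for $\mathbb P_2$.

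Under $\mathbb Q$, each $\log(d\mathbb Q/d\mathbb P_i)$ is therefore a sum of at most $K^2m$ independent bounded terms, with mean at most $mI(u,v)$. By Chebyshev's inequality, both are at most $mI(u,v)+C\sqrt m$ with $\mathbb Q$-probability at least $1/2$. Summing over datasets gives

$$
\sum\min(\mathbb P_1,\mathbb P_2)\ge\tfrac12e^{-mI(u,v)-C\sqrt m}.
$$

The two error probabilities of any test add up to at least this quantity. ∎

### B.9 Proof of Corollary 1

1. The upper bound follows from Theorem 2 and Markov's inequality. For the lower bound, apply Theorem 4 to two classes that attain $I_*$. An $\epsilon$-accurate estimate would distinguish the two instances.

2. Here $n\ge|\mathcal X|\ge Cm^6$ eventually. By (8) and Lemma 2, SPARE fails to recover the partition with probability at most $\mathbb P(\mathcal G^c)+2|\mathcal X|(m+1)^ce^{-mI_{\min}}$. This tends to zero if $bI_{\min}>1$.

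   If $bI_{\min}<1$, choose $b'$ with $bI_{\min}<b'<1$. In the construction of Theorem 4, use $\lfloor|\mathcal X|^{b'}\rfloor$ gadgets for two classes that attain $I_{\min}$, and attach them to disjoint sets of pool pairs. Conditions (A2) and (A3) still hold. Put each gadget in instance 1 or 2 independently and uniformly. The posterior then factorizes over the gadgets. Even with the pool's labels given, the probability of identifying all of them is at most
   $$
   \Big(1-\tfrac14e^{-mI_{\min}-C\sqrt m}\Big)^{\lfloor|\mathcal X|^{b'}\rfloor},
   $$
   which tends to zero. ∎
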